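# Gap-Dependent Regret from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the learner knows only a hypothesis class containing the optimal $Q$-function, the optimal gap function, or an optimal policy with a gap. Nothing is assumed about the transitions, and there is no simulator. Earlier guarantees in this generality are exponential in the horizon $H$ or in the dimension of the class. We give a model-free algorithm that, for classes of bounded eluder dimension and $A$ actions, pays a factor of only $\exp(\tilde O(\sqrt{H\log A}))$. Up to this factor and polynomial terms, it has both $\sqrt T$ worst-case regret and polylogarithmic gap-dependent regret. For linear $Q^\star$ with polynomially many actions, this matches the lower bound of Weisz, Szepesvári and György up to a logarithm in the exponent. We also prove a lower bound for state abstractions that preserve only the optimal action. With gap $\Delta$, their minimax regret over $K$ episodes is $\exp(\Theta(\sqrt{H\log A\log(H/\Delta)}))\log K$.

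## 1 Introduction

In episodic reinforcement learning (RL), an agent plays $K$ episodes of $H$ steps in an unknown Markov decision process (MDP). Worst-case regret grows like $\sqrt T$, where $T=KH$. It becomes logarithmic when suboptimal actions are separated from optimal ones by a gap.

For tabular MDPs this effect is well understood. Zhang, Zheng and Xue (2025) prove fine-grained gap-dependent bounds for optimistic $Q$-learning, and they repair the Adaptive Multi-step Bootstrap (AMB) algorithm of Xu et al. (2021). Our starting point is a feature of their Refined AMB: once the optimal action at a state is known, no value estimate at that state is needed again. This suggests that gap-dependent learning may be possible even where Bellman backups cannot be represented.

That is the situation under *realizability*, where a known class contains $Q^\star$, or only $\pi^\star$, but need not be closed under backups. Importance sampling learns any such class at a cost of $A^H$ (Kearns et al., 1999). For linear $Q^\star$ in dimension $d$, step-by-step regression with a simulator costs $d^{O(H)}$ up to factors polynomial in $H$. A cost of $2^{\Omega(\min\{d,H\})}$ is unavoidable with exponentially many actions, even with a constant gap (Weisz et al., 2021; Wang et al., 2021). With few actions, however, the known lower bound is only $2^{\Omega(\sqrt H)}$ (Weisz et al., 2022). For policy classes with a gap, Mou et al. (2020) obtain polynomial bounds, but they need a simulator or deterministic transitions. We therefore ask:

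*What gap-dependent regret can be achieved online from realizability alone, and what is its true dependence on the horizon?*

The two classical methods fail in different ways. **Regression** multiplies the error by a polynomial factor at every step. **Importance sampling** multiplies the variance by $A$ at every step. With deterministic transitions one can balance the two by searching exhaustively inside blocks of $\sqrt H$ steps (Kane et al., 2023). With stochastic transitions a state may never be seen twice, so there is no tree to search. Random play inside a block does not fix this. It reaches the states that matter to later blocks only exponentially rarely, and these losses multiply across blocks to give $A^H$ again.

We show that the square root can nevertheless be attained online, and that it is optimal.

**A Subexponential Upper Bound.** Our algorithm, Block-AMB, bounds the sum of the *squared* gaps of all actions played by
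$$\mathrm{poly}\cdot\exp\Big(O\big(\sqrt{H\log A\,\log(\kappa EH)}\big)\Big)$$
(Theorem 3.1). Here $E$ is the eluder dimension of the class, and $\kappa$ is the factor up to which a hypothesis determines the gaps. One theorem covers classes of $Q$-functions, gap functions and policies, with adversarial initial states. To our knowledge, it is the first bound for linear $Q^\star$ with general stochastic transitions that is subexponential in both $H$ and $d$.

**A Matching Lower Bound.** We construct MDPs in which a known two-valued label of the state determines the optimal action and every other action has gap at least $\Delta$. Every algorithm suffers regret $\exp(\Omega(\sqrt{H\log A\log(H/\Delta)}))\log K$ on one of them (Theorem 4.1). This matches our upper bound up to the constant in the exponent.

**Technical Novelty.** (a) Inside a block, an exponential-weights learner maximizes an optimistic multi-step return. The bias of the observed returns is then bounded by its regret plus the uncertainty *actually encountered* in later blocks. The exponential cost of a block is thus additive, and only a polynomial factor passes between blocks. (b) That learner may steer into uncertain states inside its own block, and these must be learned too. We let a reservoir sampler choose which step of each block is recorded. This removes all recursion inside a block. Because the choice does not depend on the trajectory, it also avoids the martingale difficulty that Zhang, Zheng and Xue identified for data-dependent bootstrapping times.

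## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\mathbb I[\cdot]$ for indicators. Logarithms are natural unless a base is shown. All maps are assumed measurable.

**Episodic MDP.** The state space is arbitrary and may depend on the step. There are $A\ge2$ actions and $H\ge2$ steps. Rewards lie in $[0,1]$ and may be random. An adversary who sees the past chooses the initial state $s_1^k$ of episode $k$. The optimal value functions are $Q_h^\star$ and $V_h^\star$. If $\pi^k$ is the possibly randomized policy of episode $k$, then $\mathrm{Regret}(T)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$.

**Suboptimality Gap.** Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and let $\Delta_{\min}$ be the infimum of the positive gaps. Along a trajectory, put
$$G=\sum_{j\ge h}r_j,\qquad D=\sum_{j>h}\Delta_j(s_j,a_j).$$
The terms $r_j+V^\star_{j+1}(s_{j+1})-Q_j^\star(s_j,a_j)$ have conditional mean zero, and their sum over $j\ge h$ is $G+D-Q_h^\star(s_h,a_h)$. Hence, however the later actions are chosen,
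$$\mathbb E[G+D\mid \text{past},s_h,a_h]=Q_h^\star(s_h,a_h),\qquad 0\le G+D\le H^2.\tag{1}$$
In particular, $\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta_h(s_h^k,a_h^k)$.

**Hypothesis Classes.** A hypothesis is a claim about the vector $Q_h^\star(s,\cdot)$ at every state.

**Definition 2.1.** Let $\kappa\ge1$. A *$\kappa$-sharp hypothesis* $f$ assigns to each $(h,s)$ an action $\pi_h^f(s)$ and a nonempty convex set $\mathcal Q_h^f(s)\subseteq\mathbb R^A$. With $a=\pi_h^f(s)$, we require
$$0\le q(a)-q(b)\le\kappa\,\big(q'(a)-q'(b)\big)\qquad\text{for all }q,q'\in\mathcal Q_h^f(s)\text{ and all actions }b.$$
The largest gap that $f$ allows for $b$ is $\gamma_h^f(s,b)=\sup_{q\in\mathcal Q_h^f(s)}(q(a)-q(b))$.

**Assumption 2.2 (Realizability).** The learner knows a finite class $\mathcal F$ of $\kappa$-sharp hypotheses and a tolerance $\zeta\in(0,1]$. For some $f^\star\in\mathcal F$ and every $(h,s)$, the set $\mathcal Q_h^{f^\star}(s)$ contains a $q$ with $\|q-Q_h^\star(s,\cdot)\|_\infty\le\zeta/2$.

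The tolerance lets us treat infinite classes through finite covers. For a *query* $x=(s,a,b)$, write $q_x=(q(a),q(b))\in\mathbb R^2$. The *conflict* of two hypotheses at $x$ is
$$\delta_h^{f,g}(x)=\inf\big\{\|q_x-q'_x\|_1:\ q\in\mathcal Q_h^f(s),\ q'\in\mathcal Q_h^g(s)\big\}.$$

**Definition 2.3 (Eluder dimension).** Let $E\ge1$ be a known integer that bounds the length of every sequence $(x_i,f_i,g_i)_i$ satisfying, for some $h$ and some $\epsilon\ge\zeta/(2\kappa)$,
$$\delta_h^{f_i,g_i}(x_i)>2\epsilon\quad\text{and}\quad\sum_{j<i}\delta_h^{f_i,g_i}(x_j)\le\epsilon\qquad\text{for all }i.$$

There are three basic examples.

- **$Q$-functions.** Let $\mathcal Q_h^f(s)$ be the single point $f_h(s,\cdot)$, and let $\pi^f$ be greedy. Then $\kappa=1$. We may take $E$ to be the eluder dimension of Russo and Van Roy (2013) at scale $\zeta/2$: from each query, keep the action on which $f_i$ and $g_i$ differ more.
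- **Gap functions.** Let $\mathcal Q_h^f(s)$ be the line $f_h(s,\cdot)+\mathbb R\mathbf 1$, so that nothing is claimed about $V^\star$. Then $\kappa=1$, and we may take $E$ to be the eluder dimension of the contrasts $f_h(s,a)-f_h(s,b)$.
- **Policies with gap $\Delta$.** For a policy $\pi$, let $\mathcal Q_h^\pi(s)=\{q:\Delta\le q(\pi_h(s))-q(b)\le H\text{ for all }b\ne\pi_h(s)\}$. Then $\kappa=H/\Delta$. Assumption 2.2 holds if the class contains $\pi^\star$ and every action other than $\pi_h^\star(s)$ has gap at least $\Delta$.

## 3 Gap-Dependent Regret Upper Bound under Realizability

### 3.1 Theoretical Guarantees for Block-AMB

We first fix the parameters. For a failure probability $p\in(0,1)$, set
$$\iota=\log\frac{5KH|\mathcal F|}{p},\qquad \beta=8\kappa E^2,\qquad \Lambda=10^8\kappa^2E^5H^6,\qquad m=\min\Big\{H,\Big\lceil\sqrt{H\log\Lambda/\log A}\,\Big\rceil\Big\}.$$
Split $[H]$ into $J=\lceil H/m\rceil$ consecutive *blocks* of length at most $m$. The *levels* are the numbers $t=2^i\zeta<2H$ with $i\ge0$. Each level has a batch size and a learning rate:
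$$n_t=\Big\lceil(206\beta H^2/t)^2A^{m-1}\iota\Big\rceil,\qquad \eta_t=\sqrt{\iota/(n_tA^{m-1})}\le1.$$

**Widths.** The algorithm keeps a set $\mathcal V\subseteq\mathcal F$ of surviving hypotheses. At a state $s$ it computes
$$u_h(s)=\min\Big\{H,\ \max_{f,g\in\mathcal V}\gamma_h^f\big(s,\pi_h^g(s)\big)\Big\}.$$
The *width* of $s$ is the smallest level that is at least $u_h(s)$. A maximizing pair $(f,g)$ is its pair of *witnesses*, and its query is $(s,\pi_h^f(s),\pi_h^g(s))$.

**Tests.** By separation of convex sets, for each $h,f,g$ and $x=(s,a,b)$ there is $v=v_h^{f,g}(x)\in[-1,1]^2$ with
$$\inf_{q\in\mathcal Q_h^f(s)}\langle v,q_x\rangle-\sup_{q'\in\mathcal Q_h^g(s)}\langle v,q'_x\rangle=\delta_h^{f,g}(x).$$
We take $v=0$ when the conflict is zero, and we choose $v^{g,f}=-v^{f,g}$. A *batch* for $(h,t)$ is a list of $n=n_t$ samples $(x_i,Y_i,B_i)$, where $x_i$ is a query at a state $s_i$, $Y_i\in\mathbb R^2$ and $B_i\ge0$. With $v_i=v_h^{f,g}(x_i)$, define
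$$Z(f,g)=\sum_{i=1}^n\ \inf_{q\in\mathcal Q_h^f(s_i)}\langle v_i,\,q_{x_i}-Y_i\rangle,\qquad \tau=2\sum_{i=1}^nB_i+3nH\zeta+\frac{nt}{2\beta}.\tag{2}$$

---

**Algorithm 1: Block-AMB**

Start with $\mathcal V=\mathcal F$. For each $(h,t)$, keep an empty batch and scores $\mathrm{loss}_{h,t}(f)=0$. In each episode $k$:

1. Let $\mu_{h,t}$ be the distribution on $\mathcal V$ proportional to $\exp(-\eta_t\,\mathrm{loss}_{h,t}(f))$.
2. For $h=1,\dots,H$, compute the width $w_h^k$ and the query $x_h^k$ of $s_h^k$. If $h$ is the $i$-th step of its block, let it *lead* with probability $1/i$, using an independent coin.
   - If $h$ leads, play one of the two actions of $x_h^k$ uniformly at random. Independently draw a new *guide* $f\sim\mu_{h,w_h^k}$.
   - Otherwise play $\pi_h^f(s_h^k)$, where $f$ is the current guide.
3. For each block, let $h$ be its last leading step, $e$ its final step, and $t=w_h^k$. Compute
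$$G=\sum_{j\ge h}r_j^k,\qquad B=3\sum_{j>e}w_j^k,\qquad \ell=1-\frac{G+B}{7H^2}\in[0,1],$$
$$C=\{f\in\mathcal V:\ \pi_j^f(s_j^k)=a_j^k\text{ for }h<j\le e\}.$$
   Add $\ell/(\mu_{h,t}(C)+\eta_t)$ to $\mathrm{loss}_{h,t}(f)$ for each $f\in C$. Let $Y=(2G,0)$ if the first action of the query was drawn, and $Y=(0,2G)$ otherwise. Append $(x_h^k,Y,B)$ to the batch of $(h,t)$.
4. For each batch that now has $n_t$ samples, remove from $\mathcal V$ every $f$ with $\max_{g\in\mathcal F}Z(f,g)>\tau$, unless this would empty $\mathcal V$. Then clear that batch and its scores.

---

Let $L\ge1$ bound the number of levels above $\zeta$ that can occur as widths. One can always take $L=\lceil\log_2(H/\zeta)\rceil$.

**Theorem 3.1.** Under Assumption 2.2, with probability at least $1-p$, Block-AMB satisfies
$$\sum_{k=1}^K\sum_{h=1}^H\Delta_h(s_h^k,a_h^k)^2\le\Gamma\,(L\iota+K\zeta^2),\qquad \Gamma=9\Lambda\exp\Big(2\sqrt{H\log A\,\log\Lambda}\Big).$$

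A bound on squared gaps controls all scales at once. For every $\epsilon>0$, at most $\Gamma(L\iota+K\zeta^2)/\epsilon^2$ of the actions played have gap above $\epsilon$. It also gives both kinds of regret bound for the same run.

**Corollary 3.2.** Suppose that Assumption 2.2 holds with $\zeta=K^{-1/2}$. Take $p=1/(KH^3)$ and let $\Psi=3\Gamma L\iota$. Then
$$\mathbb E[\mathrm{Regret}(T)]\le\min\Big\{\sqrt{\Psi T},\ \frac{\Psi}{\Delta_{\min}}\Big\}.$$

**Corollary 3.3 (Linear $Q^\star$).** Suppose $Q_h^\star(s,a)=\langle\phi_h(s,a),\theta_h\rangle+c_h(s)$. Here the features $\phi_h\in\mathbb R^d$ are known and have norm at most $1$, $\|\theta_h\|\le R$ for a known $R\ge1$, and $c_h$ is arbitrary and unknown. Then Corollary 3.2 holds with
$$\Psi\le N^{O(1)}\exp\Big(O\big(\sqrt{H\log A\,\log N}\big)\Big),\qquad N=dH\log(3RK).$$

In this corollary, ties between optimal actions are allowed and $\Delta_{\min}$ need not be known.

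**Remark.** If $d,A,R$ and $1/\epsilon$ are polynomial in $H$, Corollary 3.3 shows that the mixture of the policies played is $\epsilon$-optimal in expectation after $\exp(O(\sqrt H\log H))$ episodes. Weisz et al. (2022) prove that, for linear $Q^\star$ with $A=\Theta(\min\{d^{1/4},H^{1/2}\})$ actions, reaching a fixed constant accuracy takes $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ queries, even with a simulator. The horizon cost of linear $Q^\star$ with polynomial dimension and polynomially many actions is therefore $\exp(\tilde\Theta(\sqrt H))$, with or without a simulator.

We say that an MDP has an *$(S,\Delta)$-abstraction* if there are known maps $\varphi_h$ from states to $[S]$ such that $\pi_h^\star(s)$ depends only on $\varphi_h(s)$, and every other action has gap at least a known $\Delta$. This is the $\pi^\star$-irrelevance abstraction of Li et al. (2006), with a gap. States with the same label may have unrelated values, gaps and transitions.

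**Corollary 3.4 (Abstractions).** With an $(S,\Delta)$-abstraction,
$$\mathbb E[\mathrm{Regret}(T)]\le N^{O(1)}\exp\Big(O\big(\sqrt{H\log A\,\log N}\big)\Big)\log(2K),\qquad N=\frac{SAH}{\min\{\Delta,1\}}.$$

### 3.2 A Blockwise Analytical Framework

The proof has three parts, with details in Appendix C.

1. The returns in a batch are nearly unbiased unless large widths were met in later blocks.
2. Only $E$ batches per step and level can have small bias.
3. Every other batch is charged to later blocks. This gives a recursion of depth $J$ instead of $H$.

#### 3.2.1 Bounding the Bias of Multi-Step Returns

Let $\mathcal V^k$ be the surviving set during episode $k$. A width bounds the gap of the action played, and it also exhibits a conflict.

**Lemma 3.5.** (a) $\Delta_h(s,\pi_h^{f^\star}(s))\le\zeta$ for all $(h,s)$. (b) If $f^\star\in\mathcal V^k$, then $\Delta_h(s_h^k,a_h^k)\le3w_h^k$. (c) If $w_h^k>\zeta$, the witnesses $f,g$ of $s_h^k$ satisfy $\delta_h^{f,g}(x_h^k)>w_h^k/(2\kappa)$.

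By (1), the return $G_i$ of a sample falls short of an unbiased estimate by the unobserved sum $D_i$ of later gaps.

**Lemma 3.6.** There is an event $\mathcal E$ of probability at least $1-p$ on which $f^\star$ is never removed and every completed batch satisfies
$$\sum_{i=1}^nD_i\le\sum_{i=1}^nB_i+nH\zeta+50H^2\sqrt{nA^{m-1}\iota}.$$

The coefficient of $\sum_iB_i$ is $1$, and $B_i$ involves only later blocks. The factor $A^{m-1}$ appears only in a term that a larger batch makes negligible.

#### 3.2.2 Counting Informative Batches

Call a completed batch of level $t$ *informative* if $\tau\le n_tt/\beta$.

**Lemma 3.7.** On $\mathcal E$, each pair $(h,t)$ with $t>\zeta$ has at most $E$ informative batches.

#### 3.2.3 Inductive Analysis over Blocks

Let $W_j$ be the sum of $(w_h^k)^2$ over all episodes and all steps of block $j$. Let $W_{>j}=\sum_{j'>j}W_{j'}$ and $U=LA^{m-1}\iota+K\zeta^2$.

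**Lemma 3.8.** On $\mathcal E$, we have $W_j\le(\Lambda-1)(U+W_{>j})$ for every $j\in[J]$.

Lemma 3.8 says that $U+W_{>j-1}\le\Lambda(U+W_{>j})$, so $\sum_jW_j\le\Lambda^JU$. By Lemma 3.5(b), the sum of squared gaps is at most $9\Lambda^JU$. Our choice of $m$ makes both $A^{m-1}$ and $\Lambda^{J-1}$ at most $\exp(\sqrt{H\log A\log\Lambda})$. This proves Theorem 3.1.

## 4 Gap-Dependent Regret Lower Bound

With a simulator, a policy class with a gap and small eluder dimension can be learned from polynomially many samples (Mou et al., 2020). Online, this fails already for abstractions with two labels.

**Theorem 4.1.** There is an absolute constant $H_0$ such that the following holds. Let $H\ge H_0$, $A\ge2$, $\Delta\in(0,1/2]$ and $\lambda=\log(H/\Delta)$. Suppose $\log A\le H\lambda$ and $\lambda\le H\log A/1024$. For every algorithm and every $K$, some MDP with a $(2,\Delta)$-abstraction, a fixed initial state and known deterministic rewards has
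$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\Gamma_0}{8}\log\Big(1+\frac{K}{4\Gamma_0}\Big),\qquad \Gamma_0=\exp\Big(\frac1{64}\sqrt{H\log A\,\log(H/\Delta)}\Big).$$

The instance is a chain of combination locks. Every correct symbol in one lock is rewarded, but only if the *next* lock is opened completely. Each symbol therefore has a gap, yet the learner sees nothing until it guesses an entire lock or survives to the last one. Balancing the lock length against the survival probability gives the square root. The proof is in Appendix D.

Combining Theorem 4.1 with Corollary 3.4 determines the minimax regret.

**Corollary 4.2.** Under the conditions of Theorem 4.1, let $S\ge2$, $SA\le(H/\Delta)^{10}$ and $K\ge\Gamma_0^2$. The minimax expected regret over MDPs with an $(S,\Delta)$-abstraction is
$$\exp\Big(\Theta\big(\sqrt{H\log A\,\log(H/\Delta)}\big)\Big)\log K.$$

## 5 Conclusion

Realizability in a class of bounded eluder dimension suffices for gap-dependent regret, at a horizon cost of $\exp(\tilde O(\sqrt{H\log A}))$. The exponent is tight up to a constant for abstractions that preserve the optimal action, and up to a logarithm for linear $Q^\star$ with few actions. Our results are statistical: Block-AMB enumerates the class, and we have not optimized its polynomial factors. In ordinary tabular MDPs, where backups are exact, the polynomial bounds of $Q$-learning remain much smaller.

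---

Appendix A discusses related work, and Appendix B collects concentration inequalities. Appendices C and D prove the upper and lower bounds.

## A Related Work

**Suboptimality Gap.** Tabular gap-dependent bounds are known for model-based methods (Simchowitz and Jamieson, 2019; Dann et al., 2021; Chen et al., 2025) and model-free methods (Yang et al., 2021; Xu et al., 2021; Zhang et al., 2025, 2026b). He et al. (2021) and Zhang et al. (2026a) extend them to function approximation by assuming linear structure in the transitions.

**Realizability.** Polynomial bounds are available under further conditions. These include Bellman completeness (Jin et al., 2021), linearity of both $Q^\star$ and $V^\star$ (Du et al., 2021), and a gap together with the ability to revisit states (Mou et al., 2020; Li et al., 2021). The conditions we keep cannot simply be dropped. Without a bound on the eluder dimension, learning a policy class can take $2^{\Omega(H)}$ episodes despite a gap (Du et al., 2020). Policy classes that allow ties contain combination locks costing $A^{\Omega(H)}$ (Krishnamurthy et al., 2016).

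**Sources of the Techniques.** The closest upper bound is the $\exp(\tilde O(\sqrt H))$ algorithm for deterministic linear problems in Kane et al. (2023), to which we owe the idea of blocks. Optimistic multi-step returns and confidence widths come from AMB and its refinements. Our width follows the disagreement-based approach of Foster et al. (2021), and comparing two actions by rollouts follows Mou et al. (2020). Identity (1) underlies advantage learning (Robins, 2004). The guides use EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015). The test is of Scheffé type (Devroye and Lugosi, 2001), and the coins are those of reservoir sampling (Vitter, 1985). Hiding the last stage behind repeated random termination, as in Appendix D, is due to Weisz et al. (2021) and Wang et al. (2021).

## B General Lemmas

**Lemma B.1.** Let $(\mathcal G_k)$ be a filtration, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal G_k]$. For $k\in[K]$, let $X_k$ be $\mathcal G_{k+1}$-measurable. All sums below run over a random set of indices, and whether $k$ belongs to it is $\mathcal G_k$-measurable. Each of the following holds with probability at least $1-e^{-\iota}$.

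(a) If $\mathbb E_ke^{X_k}\le1$, then $\sum X_k\le\iota$.

(b) If $X_k\in[0,1]$, then $\sum X_k\le2\sum\mathbb E_kX_k+\iota$.

(c) If $X_k\in[0,1]$, then $\sum\mathbb E_kX_k\le2\sum X_k+2\iota$.

(d) If there are at most $n$ terms, all in a fixed interval of length $c$, then $\sum(X_k-\mathbb E_kX_k)\le c\sqrt{n\iota/2}$.

*Proof.* Part (a) is Markov's inequality for the supermartingale $\exp(\sum X_k)$. Parts (b) and (c) follow from (a), using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Part (d) is the Azuma–Hoeffding inequality. ∎

## C Proof of Theorem 3.1

### C.1 Proof of Lemma 3.5

Take $q\in\mathcal Q_h^{f^\star}(s)$ within $\zeta/2$ of $Q_h^\star(s,\cdot)$, and let $a=\pi_h^{f^\star}(s)$. Since $a$ maximizes $q$, its gap is at most $\zeta$. This is (a).

Every action played in episode $k$ has the form $b=\pi_h^g(s)$ with $g\in\mathcal V^k$. For such an action,
$$\Delta_h(s,b)=\Delta_h(s,a)+Q_h^\star(s,a)-Q_h^\star(s,b)\le\gamma_h^{f^\star}(s,b)+2\zeta.$$
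Gaps are also at most $H$. If $f^\star\in\mathcal V^k$, we get $\Delta_h(s,b)\le u_h(s)+2\zeta\le3w_h^k$. This is (b).

For (c), let $x_h^k=(s,a,b)$ have witnesses $f,g$. Any $q\in\mathcal Q_h^f(s)$ has $q(a)-q(b)\ge u_h(s)/\kappa$, and any $q'\in\mathcal Q_h^g(s)$ has $q'(a)-q'(b)\le0$. Hence $\delta_h^{f,g}(x_h^k)\ge u_h(s)/\kappa$. If $w_h^k>\zeta$, then $u_h(s)>w_h^k/2$. ∎

### C.2 The Event $\mathcal E$

Fix a step $h$, and let $e$ be the final step of its block. Let $\mathcal G_k$ be generated by the first $k-1$ episodes, episode $k$ up to the arrival at $s_h^k$, and the leading coins of steps $h,\dots,e$ in episode $k$. It determines whether step $h$ yields a sample in episode $k$. It also determines the sample's query, its batch, and its guide distribution $\mu$.

**Change of measure.** Condition on $\mathcal G_k$, and suppose that step $h$ yields a sample. Let $\omega$ consist of the random choice at step $h$ and the rest of the trajectory. Let $\nu$ be the law that $\omega$ would have if the actions at steps $h+1,\dots,e$ were uniform and all else were unchanged.

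The first step of the next block always leads, so the guide affects $\omega$ only through those actions. Given that the guide is $f$, the law of $\omega$ therefore has density $A^{e-h}\,\mathbb I[f\in C]$ with respect to $\nu$. Its actual law has density $A^{e-h}\mu(C)$. Write $\mathbb E_k^f$ for expectation given $\mathcal G_k$ and the guide $f\in\mathcal V^k$. Then
$$\mathbb E_k\Big[\frac{\ell\,\mathbb I[f\in C]}{\mu(C)}\Big]=\mathbb E_k^f[\ell],\qquad \mathbb E_k\Big[\frac1{\mu(C)}\Big]\le A^{m-1}.\tag{3}$$

**Inequalities for one batch.** Fix $k_0$, and consider the batch, if any, whose first sample comes from step $h$ of episode $k_0$. Its parameters $n,\eta$ are determined by $\mathcal G_{k_0}$. We count only samples from episodes with $f^\star\in\mathcal V^k$ and index them by $i$. Define
$$\hat\ell_i(f)=\frac{\ell_i\,\mathbb I[f\in C_i]}{\mu_i(C_i)+\eta},\qquad \ell_i^\star=\mathbb E_i^{f^\star}[\ell_i],\qquad X_i=\frac{\eta}{\mu_i(C_i)+\eta}.$$
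Let $Q_i\in\mathbb R^2$ list the values of $Q_h^\star$ at the two actions of $x_i$, and let $\bar Q_i$ be their average. Let $Y_i^\star$ be $Y_i$ with $G_i+D_i$ in place of $G_i$. By (1), $\mathbb E_i[G_i+D_i]=\bar Q_i$ and $\mathbb E_iY_i^\star=Q_i$.

Each of the following fails with probability at most $e^{-\iota}$:
$$\sum_i\hat\ell_i(f^\star)\le\sum_i\ell_i^\star+\iota/\eta,\tag{4}$$
$$\sum_iX_i\le2n\eta A^{m-1}+\iota,\tag{5}$$
$$\sum_i(G_i+D_i-\bar Q_i)\le H^2\sqrt{n\iota},\tag{6}$$
$$\sum_i\big\langle v_h^{f^\star,g}(x_i),\,Q_i-Y_i^\star\big\rangle\le3H^2\sqrt{n\iota}\qquad(\text{for a fixed }g\in\mathcal F).\tag{7}$$

For (4), the inequalities $y/(1+y)\le\log(1+y)$ and $\ell_i\le1$ give
$$e^{\eta\hat\ell_i(f^\star)}\le1+\eta\,\ell_i\,\mathbb I[f^\star\in C_i]/\mu_i(C_i).$$
By (3), the right side has conditional mean $1+\eta\ell_i^\star\le e^{\eta\ell_i^\star}$, so Lemma B.1(a) applies. Inequality (5) follows from (3) and Lemma B.1(b). Inequalities (6) and (7) follow from Lemma B.1(d), with intervals of length $H^2$ and $4H^2$.

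**The reservoir.** Suppose $h$ is the $i$-th step of a block of length $m'$. Let $I_h^k$ indicate that $h$ is the last leading step of that block in episode $k$. Now condition only on the history up to the arrival at $s_h^k$, without the coins of steps $h,\dots,e$. This fixes $w_h^k$, and $I_h^k=1$ has conditional probability
$$\frac1i\prod_{i'=i+1}^{m'}\Big(1-\frac1{i'}\Big)=\frac1{m'}.$$
Apply Lemma B.1(c) to $I_h^k(w_h^k)^2/(4H^2)$. With probability at least $1-e^{-\iota}$,
$$\sum_k(w_h^k)^2\le2H\sum_kI_h^k(w_h^k)^2+8H^3\iota.\tag{8}$$

Let $\mathcal E$ be the event that (4)–(7) hold for all $(k_0,h,g)$ and that (8) holds for all $h$. There are at most $KH(3+|\mathcal F|)+H\le5KH|\mathcal F|$ inequalities, so $\mathbb P(\mathcal E)\ge1-p$.

### C.3 Proof of Lemma 3.6

We work on $\mathcal E$ and use induction on $k$. Suppose $f^\star\in\mathcal V^k$, and consider a batch completed in episode $k$. The surviving sets decrease, so (4)–(7) cover all $n$ of its samples.

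Let $\Phi_i$ be the sum of $\exp(-\eta\sum_{i'<i}\hat\ell_{i'}(f))$ over the hypotheses surviving when sample $i$ is taken. For $\Phi_{n+1}$, sum over $\mathcal V^k$. Removing hypotheses only lowers this sum, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Hence
$$\log\frac{\Phi_{i+1}}{\Phi_i}\le-\eta\langle\mu_i,\hat\ell_i\rangle+\frac{\eta^2}2\langle\mu_i,\hat\ell_i^{\,2}\rangle\le-\eta\ell_i+\frac32\eta X_i.$$
The second step uses $\langle\mu_i,\hat\ell_i\rangle=\ell_i(1-X_i)$ and $\eta\langle\mu_i,\hat\ell_i^{\,2}\rangle\le X_i$.

We also have $\Phi_1\le|\mathcal F|\le e^\iota$ and $\Phi_{n+1}\ge\exp(-\eta\sum_i\hat\ell_i(f^\star))$. Summing over $i$ and applying (4) and (5) gives
$$\sum_i(\ell_i-\ell_i^\star)\le\frac{2\iota}\eta+3n\eta A^{m-1}+\frac32\iota\le7\sqrt{nA^{m-1}\iota}.\tag{9}$$

Suppose the guide is $f^\star$. Lemma 3.5(a) bounds each remaining gap in the block by $\zeta$, and Lemma 3.5(b) bounds the sum of the later gaps by $B_i$. Thus $D_i\le H\zeta+B_i$, and (1) gives $\mathbb E_i^{f^\star}[G_i+B_i]\ge\bar Q_i-H\zeta$. Multiplying (9) by $7H^2$ yields
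$$\sum_i(G_i+B_i)\ge\sum_i\bar Q_i-nH\zeta-49H^2\sqrt{nA^{m-1}\iota}.$$
Together with (6), this is the claimed bound on $\sum_iD_i$.

It remains to check that $f^\star$ passes the test. Fix $g$ and write $v_i=v_h^{f^\star,g}(x_i)$. By Assumption 2.2, the $i$-th term of $Z(f^\star,g)$ is at most $\zeta+\langle v_i,Q_i-Y_i\rangle$. Also $\langle v_i,Y_i^\star-Y_i\rangle\le2D_i$. Using (7) and the definition of $n=n_t$,
$$Z(f^\star,g)\le n\zeta+3H^2\sqrt{n\iota}+2\sum_iD_i\le2\sum_iB_i+3nH\zeta+103H^2\sqrt{nA^{m-1}\iota}\le\tau.$$
Hence $f^\star\in\mathcal V^{k+1}$. ∎

### C.4 Proof of Lemma 3.7

Since $f^\star$ always survives, no removal is skipped. The observations cancel when the two statistics of a pair are added:
$$Z(f,g)+Z(g,f)=\sum_{i=1}^n\delta_h^{f,g}(x_i).$$
Let $\epsilon=t/(4\kappa)$, which is at least $\zeta/(2\kappa)$ because $t\ge2\zeta$. Any two hypotheses that survive an informative batch have average conflict at most $2t/\beta=\epsilon/E^2$ on its queries.

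Suppose $(h,t)$ has $E+1$ informative batches. Fix the run, and draw one sample from each of these batches, uniformly and independently. Let $x_j$ be the query drawn from the $j$-th batch in time order, and let $f_j,g_j$ be its witnesses. Lemma 3.5(c) gives $\delta_h^{f_j,g_j}(x_j)>2\epsilon$.

For $i<j$, the pair $(f_j,g_j)$ survived batch $i$ and is independent of the draw $x_i$. Therefore
$$\mathbb E\sum_j\sum_{i<j}\delta_h^{f_j,g_j}(x_i)\le\binom{E+1}2\frac{\epsilon}{E^2}\le\epsilon.$$
For some outcome of the draws, every inner sum is at most $\epsilon$. That outcome is a sequence of length $E+1$ as in Definition 2.3, which is a contradiction. ∎

### C.5 Proof of Lemma 3.8

Let $M_j$ be the sum of the squared levels of all samples from block $j$. Each episode yields exactly one such sample. Summing (8) over the block gives
$$W_j\le2HM_j+8H^4\iota.\tag{10}$$
We split the samples into three groups.

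*Samples of level $\zeta$.* These contribute at most $K\zeta^2$ to $M_j$.

*Samples of higher level in informative or unfinished batches.* There are at most $HL$ pairs $(h,t)$. By Lemma 3.7, each has at most $E+1\le2E$ such batches. Each batch contributes at most $n_tt^2\le2\cdot206^2\beta^2H^4A^{m-1}\iota$.

*Samples in the remaining batches.* Such a batch is complete and not informative, so $\sum_i(2B_i+3H\zeta)>nt/(2\beta)$ by (2). Let $\bar w_i$ be the maximum of $\zeta$ and the widths met after block $j$ in the episode of sample $i$. Then $2B_i+3H\zeta\le9H\bar w_i$, and the Cauchy–Schwarz inequality gives
$$nt^2\le324\beta^2H^2\sum_i\bar w_i^2.$$
Different samples come from different episodes. This group therefore contributes at most $324\beta^2H^2(K\zeta^2+W_{>j})$.

Substituting the three bounds into (10), with $\beta=8\kappa E^2$, gives
$$W_j\le3\cdot10^7\kappa^2E^5H^6\,LA^{m-1}\iota+5\cdot10^4\kappa^2E^4H^3\,(K\zeta^2+W_{>j})\le(\Lambda-1)(U+W_{>j}).\qquad∎$$

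### C.6 Bounding the Expected Regret

*Corollary 3.2.* The sum of squared gaps never exceeds $KH^3$. Its expectation is therefore at most $\Gamma(L\iota+1)+1\le\Psi$. The first bound follows from the Cauchy–Schwarz inequality. The second follows from $\Delta_h(s,a)\le\Delta_h(s,a)^2/\Delta_{\min}$.

*Corollary 3.3.* Take $\zeta=K^{-1/2}$. For each step, let the parameter range over a $\zeta/2$-net of the ball of radius $R$, and use the gap-function hypotheses of Section 2. Then Assumption 2.2 holds with $\kappa=1$ and $\log|\mathcal F|\le dH\log(1+4R/\zeta)$. The contrasts are linear in $\phi_h(s,a)-\phi_h(s,b)$, which has norm at most $2$. Such a linear class has eluder dimension $O(d\log(2+R/\epsilon))$ at scale $\epsilon$ (Russo and Van Roy, 2013). Hence $E$, $L$, $\iota$ and $\Lambda$ are all $N^{O(1)}$.

*Corollary 3.4.* Use the $A^{SH}$ policies that depend only on the label, with $\kappa=H/\Delta$. For fixed $f,g$, the conflict at $(s,a,b)$ depends only on $(\varphi_h(s),a,b)$. This triple cannot repeat in a sequence as in Definition 2.3, so we may take $E=SA^2$. Moreover $u_h(s)\in\{0,H\}$, so $L=1$. Now apply Corollary 3.2 with $\Delta_{\min}\ge\Delta$. ∎

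## D Proof of Theorem 4.1

The symbols $m$ and $J$ are redefined in this appendix.

### D.1 Construction

Set
$$m=\Big\lceil\sqrt{H\lambda/\log A}\,\Big\rceil,\qquad J=\Big\lfloor\frac H{4m}\Big\rfloor,\qquad \rho=\frac{128\Delta m}H,\qquad b=\frac{4\Delta}\rho=\frac H{32m}.$$
The hypotheses give $m\le2\sqrt{H\lambda/\log A}\le\min\{H/16,\,3\sqrt{H\lambda}\}$. Hence $J-1\ge H/(8m)$, and for $H\ge H_0$,
$$\frac1\rho\ge\frac{e^{\lambda/2}}{384\sqrt\lambda}\ge e^{\lambda/4}\ge2.$$
It follows that
$$A^{-m}+\rho^{J-1}\le2/\Gamma_0.\tag{11}$$

**States and rewards.** Each state is labelled *live* or *dead*. The initial state is live, and a live state records the actions played so far. Dead states are absorbing and are written $\dagger_y$ with $y\in[0,1/2]$.

The reward at step $1$ is $\frac12\mathbb I[a=1]$. At later steps it is $\Delta\,\mathbb I[a=1]$. During the last $\lfloor H/2\rfloor$ steps, the state $\dagger_y$ pays an additional $y$. All rewards lie in $[0,1]$.

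**Transitions.** At step $1$, action $2$ *enters* and keeps the state live. Every other action leads to $\dagger_0$. After entering, the actions are read as consecutive *words* of $m$ symbols. After word $j<J$, the episode stays live with probability $\rho$ and otherwise *exits*. After word $J$ it always exits. Since $1+Jm\le H/2$, every exit precedes the last $\lfloor H/2\rfloor$ steps.

In the null instance $\mathcal M_0$, every exit leads to $\dagger_0$.

For each sequence $z=(z_1,\dots,z_J)$ of secret words there is an instance $\mathcal M_z$. Let $\alpha_j$ be the number of positions in which the $j$-th word played agrees with $z_j$, and put $\alpha_0=m$. An exit after word $j$ carries the prize
$$P=b\,\alpha_{j-1}\,\mathbb I[\alpha_j=m]+b\,\alpha_j\,\mathbb I[j=J]\le H/16.$$
With probability $1/2$ the exit leads to $\dagger_0$. Otherwise it leads to $\dagger_y$ with $y=2P/\lfloor H/2\rfloor\le1/2$. The expected additional reward is thus $P$.

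### D.2 Verifying the Abstraction

In $\mathcal M_0$, action $1$ is optimal everywhere. The other actions have gap $1/2$ at step $1$ and gap $\Delta$ afterwards. In $\mathcal M_z$, action $1$ is optimal at dead states, with gap $\Delta$.

We show by backward induction that, at each live state after step $1$ in $\mathcal M_z$, the corresponding symbol of $z$ beats every other action by at least $\Delta$. Compare the correct symbol in word $j$ with a wrong one, each followed by optimal play. The exit time and the later base rewards have the same law in both cases, and the prize is nondecreasing in $\alpha_j$.

- If $j<J$, the exit occurs after word $j+1$ with probability at least $\rho/2$. In that case $\alpha_{j+1}=m$, and the correct symbol raises the prize by $b$.
- If $j=J$, the correct symbol always raises the prize by at least $b$.

The expected gain is at least $b\rho/2=2\Delta$, and the immediate reward falls by at most $\Delta$. This completes the induction.

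At step $1$, entering and then playing correctly earns a prize of at least $bm=H/32$. The expected number of further live steps is at most $2m$, so entering forgoes at most $1/2+2m\Delta\le1/2+H/128$ in base rewards. Every action other than $2$ therefore has gap at least $1/2$.

In every instance, the optimal action depends only on the step and the label. All of them have a $(2,\Delta)$-abstraction.

### D.3 Bounding the Expected Regret

Let $N$ be the number of episodes in which the learner enters. Let $N_z$ be the number of exits whose prize under $z$ would be positive. The two instances $\mathcal M_0$ and $\mathcal M_z$ differ only at those exits, where the probability of $\dagger_0$ is halved. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)=\log2\cdot\mathbb E_0[N_z].$$

Draw $z$ uniformly and independently of the run on $\mathcal M_0$. An exit after a word $j<J$ has a positive prize with probability at most $A^{-m}$. The expected number of exits after word $J$ is $\rho^{J-1}\mathbb E_0[N]$. By (11), some $z$ satisfies
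$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le2\,\mathbb E_0[N]/\Gamma_0.$$

Let $\mathcal R$ be the larger of the expected regrets on $\mathcal M_0$ and this $\mathcal M_z$. The gaps at step $1$ give $\mathbb E_0[N]\le2\mathcal R$ and $\mathbb E_z[K-N]\le2\mathcal R$. The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $F$. Combining it with Markov's inequality,
$$\frac{8\mathcal R}K\ge\mathbb P_0(N>K/2)+\mathbb P_z(N\le K/2)\ge\frac12e^{-4\mathcal R/\Gamma_0}.$$
With $y=4\mathcal R/\Gamma_0$, this reads $ye^y\ge K/(4\Gamma_0)$. Since $ye^y\le e^{2y}-1$, we conclude that
$$\mathcal R\ge\frac{\Gamma_0}8\log\Big(1+\frac K{4\Gamma_0}\Big).\qquad∎$$
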